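# Fourth-power rotation of core arrays in N-way PCA: linear convergence to a local maximum for almost all square cores with N ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson and Henrion rotate core arrays to simple structure by alternating singular value decompositions. They proved that nondegenerate accumulation points of this algorithm are stationary, and supposed that nondegeneracy holds in almost all problems. The present paper treats the variance-of-squares criterion in its convex form, the sum of fourth powers. First, all accumulation points are shown to be stationary for every core. For a three-way core with a mode of full rank and size at most five, the rotated cores converge. Next, nondegeneracy is proved for all cores outside an algebraic hypersurface, provided that the order is square with $N\ge3$ or satisfies an explicit inequality. For these cores the iterates converge linearly from every starting point. For almost all of them, the iteration started at the identity converges to a strict local maximizer. No shift or proximal term is used.

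*Keywords:* N-way principal component analysis; Core array; Variance-of-squares; Polar decomposition; Nondegeneracy; Linear convergence

## 1. Introduction

The Tucker model of N-way principal component analysis (PCA) describes a data array by $N$ component matrices and a core array $A$ of order $(s_1,\dots,s_N)$, where we assume $s_i\ge2$. Rotating the components leaves the fit unchanged if $A$ is replaced by the core $C=T(\mathbf P)A$ with entries

$$C_{j_1\dots j_N}=\sum_{k_1,\dots,k_N}A_{k_1\dots k_N}(P_1)_{k_1j_1}\cdots(P_N)_{k_Nj_N}.\tag{1}$$

Here $\mathbf P=(P_1,\dots,P_N)$ ranges over the product of orthogonal groups $S=\mathcal O(s_1)\times\dots\times\mathcal O(s_N)$. This freedom is used to maximize a measure $v(\mathbf P)$ of core simplicity.

The algorithm of Andersson and Henrion (1999) replaces each $P_i$ in turn by a polar factor of $\partial v/\partial P_i$. Their Theorem 1 concerns continuously differentiable criteria that are convex in each $P_i$. It states that an accumulation point is stationary if it is *nondegenerate*, meaning that each derivative matrix has distinct positive singular values there. They expected this condition to hold in almost all problems, but gave no proof.

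Later analyses of such iterations keep a rank assumption or change the algorithm. Chen and Saad (2009) assume full rank along the iteration. Li and Zhang (2019) obtain convergence of the whole sequence from a lower bound on the singular values, or after a shift of the kind used by Jennrich (2001). Their linear rate needs a further assumption on the Hessian. For block diagonalization, Li et al. (2026) prove convergence to an accumulation point that is isolated and has derivative matrices of full rank. For diagonalization of generic arrays, Hu and Ye (2019) prove linear convergence to a stationary point, using proximal corrections and truncation. Won et al. (2018) show that uncorrected iterations can oscillate.

The present work removes these assumptions for the variance-of-squares criterion of Henrion and Andersson (1999), taken in the convex form of Section 2. Section 4 proves stationarity for every core, and convergence of the cores when $N-2$ consecutive modes have full rank and size at most five. Section 5 proves the expected generic nondegeneracy, together with nonsingularity of the Hessian, for all square orders $(s,\dots,s)$ with $N\ge3$ and all orders satisfying (9). For these orders, Section 6 derives the main result: for almost every core, the algorithm converges linearly to a strict local maximizer.

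## 2. The variance-of-squares criterion

Put $p=\prod s_i$, $p_i=p/s_i$ and $g=\dim S=\sum s_i(s_i-1)/2$. The symbol $\circ$ denotes the entrywise product. **Squares and cubes of arrays, unfoldings and vectors are entrywise**, and norms are Euclidean.

Since $\|C\|$ is constant on $S$, maximizing the variance of the squared entries is equivalent to maximizing

$$v(\mathbf P)=\tfrac14\sum_\alpha C_\alpha^4,\qquad C=T(\mathbf P)A.\tag{2}$$

This function is convex in each $P_i$. If $M$ is the $s_i\times p_i$ unfolding of $C$ along mode $i$, then

$$\frac{\partial v}{\partial P_i}=P_i\,M(M^3)^{\mathrm T}.\tag{3}$$

Let $\gamma_i(C)$ be the skew-symmetric part of $M(M^3)^{\mathrm T}$. The gradient of $v$ on $S$ has components $P_i\gamma_i(C)$, so $\mathbf P$ is stationary exactly when all $\gamma_i(C)$ vanish. Gradients and Hessians of $v$ will always refer to $S$.

The convex form matters. The derivative printed in Section 3.2 of Andersson and Henrion (1999) is that of $\sum(C_\alpha^2-\bar C)^2$, where $\bar C$ is the mean square. Contrary to what is stated there, this function is not convex. For the $2\times2$ core with rows $(3,1)$ and $(0,1)$, the sum of fourth powers is $(255+77\cos4\varphi)/4$ when $P_2=I$ and $P_1$ has first column $(\cos\varphi,\sin\varphi)$. At the identity, the printed derivative has rows $(218,-7)$ and $(-7,-7)$. The first column of its polar factor is proportional to $(225,-14)$, so the step decreases the criterion. We therefore use (2), which does satisfy the hypotheses of their theorem.

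## 3. The algorithm for orthogonal core transformations

### 3.1. The general algorithm

A *polar factor* of a square matrix $G$ is an orthogonal matrix $Q$ for which $Q^{\mathrm T}G$ is symmetric and positive semidefinite. It is obtained from a singular value decomposition. For nonsingular $G$ it is unique and depends analytically on $G$.

**Algorithm 1.**

1. Choose $\mathbf P^0\in S$ and set $k:=0$.
2. For $i=1,\dots,N$, let $P_i^{k+1}$ be a polar factor of $\dfrac{\partial v}{\partial P_i}(P_1^{k+1},\dots,P_{i-1}^{k+1},P_i^k,\dots,P_N^k)$.
3. Increase $k$ by one and go to 2.

This is the algorithm of Andersson and Henrion without its stopping test; they start at identity matrices. A single update will be called a *step*, a pass through all modes a *sweep*, and any resulting sequence a *run*. Polar factors of singular matrices may be chosen arbitrarily.

For general criteria, the nondegeneracy hypothesis cannot simply be deleted, even for generic cores. The following example adapts the cycle of Powell (1973). Take the criterion $C_{111}$ and a core $a_1\otimes b_1\otimes c_1+a_2\otimes b_2\otimes c_2$ built from three bases of $\mathbb R^2$. Such cores fill an open set. Let the first columns of $P_1,P_2,P_3$ be normalized vectors of the dual bases, with labels

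$$212\to112\to122\to121\to221\to211\to212.$$

At each step the two fixed labels differ, so the derivative matrix vanishes and the step is allowed. At each of the six points, the mode with the odd label has a nonzero derivative orthogonal to its first column. Hence none of the points is stationary.

### 3.2. Application to variance-of-squares

From now on $v$ is given by (2). For a single matrix, the resulting iteration is the one studied by Zhai et al. (2019).

Consider a step in mode $i$ from $P_i$ to $P_iR$. Let $C,C'$ be the cores before and after it, $M,M'$ their unfoldings, and $\delta$ the gain in $v$. By (3),

$$M(M^3)^{\mathrm T}=RH,\qquad M'=R^{\mathrm T}M,\qquad H=M'(M^3)^{\mathrm T},\tag{4}$$

where $H$ is symmetric and positive semidefinite. The letter $c$ denotes positive constants that do not depend on the step.

**Lemma 1.** *Every step satisfies*

$$\delta\ge\tfrac12\|(R-I)H^{1/2}\|^2+\tfrac18\sum_\alpha(C_\alpha^2+C_\alpha'^2)(C'_\alpha-C_\alpha)^2.\tag{5}$$

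**Proof.** For real $x,y$,

$$\tfrac14y^4-\tfrac14x^4-x^3(y-x)=\tfrac14(y-x)^2(y^2+2xy+3x^2)\ge\tfrac18(x^2+y^2)(y-x)^2.$$

Sum over the entries and use $\langle M^3,M'-M\rangle=\operatorname{tr}H-\operatorname{tr}RH=\frac12\|(R-I)H^{1/2}\|^2$. □

**Corollary 1.** *Every step in mode $i$ satisfies $\|C'-C\|^4\le c\delta$ and*

$$\big\|C'\circ|C'|-C\circ|C|\big\|+\|\gamma_i(C)\|+\|\gamma_i(C')\|\le c\sqrt\delta.\tag{6}$$

**Proof.** Up to constants, the last sum in (5) bounds $\|C'-C\|^4$ and $\|C'\circ|C'|-C\circ|C|\|^2$. Since the entries are bounded, it also bounds $\|C'^3-C^3\|^2$. By (4), $\gamma_i(C)$ is the skew part of $(R-I)H$, and $\gamma_i(C')$ is the skew part of $M'(M'^3-M^3)^{\mathrm T}$. □

## 4. Convergence properties without genericity

Either term in (5) may fail to control the length of a step. As a preparation, we show that in a small mode they cannot fail together.

**Lemma 2.** *Let $M$ be a real matrix of full row rank with $2\le s\le5$ rows. If $Y$ is skew-symmetric, $YM(M^3)^{\mathrm T}=0$ and $M\circ(YM)=0$, then $Y=0$.*

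**Proof.** We use the following observation twice:

$$\text{a linear combination of } a,b \text{ that is orthogonal to } a^3 \text{ and } b^3 \text{ is zero.}\tag{7}$$

For dependent real vectors $a,b$ this is clear. For independent ones, Hölder's inequality gives $\langle a,b^3\rangle\langle b,a^3\rangle<\langle a,a^3\rangle\langle b,b^3\rangle$, so the linear system for the coefficients is nonsingular.

If $u$ lies in the range of $Y$, then $u^{\mathrm T}M$ is orthogonal to the cube of every row of $M$. By (7) and the rank assumption, the range of $Y$ meets each coordinate plane only in $0$. Thus $\operatorname{rank}Y\le3$. Suppose that $Y\ne0$. Then $Y=uw^{\mathrm T}-wu^{\mathrm T}$ for a basis $u,w$ of its range.

Put $a_k=(u_k,w_k)\in\mathbb R^2$, and for a column $m$ of $M$ put $y(m)=\sum_km_ka_k$. The hypotheses become

$$\sum_m m_k^3\,y(m)=0,\qquad m_k\det(a_k,y(m))=0,\tag{8}$$

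for all $k$ and, in the second equation, all columns $m$. For a line $L$ through $0$, let $U_L$ be the set of indices with $a_k\in L\setminus\{0\}$, and $V_L$ the set of columns with $y(m)\in L\setminus\{0\}$. The vectors $y(m)$ span $\mathbb R^2$, so $V_L$ is nonempty for at least two lines. Since $s\le5$, one of these has $|U_L|\le2$.

Fix this line and identify it with $\mathbb R$. By the second equation in (8), $y(m)=\sum_{k\in U_L}m_ka_k$ for $m\in V_L$. For the same reason, only columns in $V_L$ contribute to the first equation when $k\in U_L$. Hence $(y(m))_{m\in V_L}$ is a combination of at most two rows of $M$, restricted to $V_L$, and is orthogonal to their cubes. By (7) it vanishes, contrary to the definition of $V_L$. □

**Corollary 2.** *If $s_i\le5$ and the $i$th unfolding of $A$ has rank $s_i$, then every step in mode $i$ satisfies $\|R-I\|\le c\sqrt\delta$.*

**Proof.** Otherwise there is a sequence of steps with $R\ne I$ and $\delta/\|R-I\|^2\to0$. Then $\delta\to0$, and $M'-M\to0$ by Corollary 1. The singular values of $M$ are positive and constant on $S$, so $R\to I$. Along a subsequence, $M\to M_*$, $H\to M_*(M_*^3)^{\mathrm T}$, and $(R-I)/\|R-I\|$ tends to a skew-symmetric $Y\neq0$. Dividing (5) by $\|R-I\|^2$ gives $YM_*(M_*^3)^{\mathrm T}=0$ and $M_*\circ(YM_*)=0$ in the limit. This contradicts Lemma 2. □

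**Theorem 1.** *Consider any core $A$ and any run of Algorithm 1 for the criterion (2).*

*(a) Every accumulation point is stationary.*

*(b) Suppose that $N-2$ cyclically consecutive modes have $s_i\le5$ and unfoldings of rank $s_i$. Then the cores $C^{(k)}=T(\mathbf P^k)A$ converge. If all $N$ modes have this property, then $\mathbf P^k$ converges.*

**Proof.** The values $v(\mathbf P^k)$ increase to a limit $v^*$. Put $e_k=v^*-v(\mathbf P^k)$ and $\delta_k=e_k-e_{k+1}$. The $\gamma_i$ are Lipschitz on bounded sets, so Corollary 1 gives $\|\gamma_i(C^{(k)})\|\le c\delta_k^{1/4}\to0$. This proves (a).

For (b), we may discard some initial steps and relabel, so that the given modes are $1,\dots,N-2$. This is harmless because the change of the core in one step tends to zero. By Corollary 2, the core before each of the steps $1,\dots,N-1$ of a sweep is within $c\sqrt{\delta_k}$ of $C^{(k)}$. Apply (6) to these steps and to step $N$ of the preceding sweep. It follows that

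$$\|\operatorname{grad}v(\mathbf P^k)\|\le c\big(\sqrt{\delta_{k-1}}+\sqrt{\delta_k}\big).$$

We claim that $\sum\sqrt{\delta_k}<\infty$. This is clear if some $e_k$ vanishes. Otherwise, since $v$ is analytic and $S$ is compact, the inequality of Łojasiewicz (1965) provides $\theta\in(0,1)$ with $e_k^\theta\le c\|\operatorname{grad}v(\mathbf P^k)\|$ for large $k$. By concavity, $d_k:=e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\delta_ke_k^{-\theta}$. Therefore $\delta_k\le c\,d_k(\sqrt{\delta_{k-1}}+\sqrt{\delta_k})$, and

$$\sqrt{\delta_k}\le\tfrac14\big(\sqrt{\delta_{k-1}}+\sqrt{\delta_k}\big)+c\,d_k.$$

Summation proves the claim. By (6), $C^{(k)}\circ|C^{(k)}|$ converges, and hence so does $C^{(k)}$. The last assertion follows from the claim and Corollary 2. □

The summation argument is standard, see Attouch and Bolte (2009). The role of $N-2$ blocks parallels a result of Grippo and Sciandrone (2000) on exact block minimization. For three-way cores, (b) requires only one small mode of full rank.

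## 5. Nondegeneracy of the stationary solutions

We call the order $(s_1,\dots,s_N)$ *admissible* if it is square with $N\ge3$, or if

$$\prod_is_i-\prod_i(s_i-r_i)>2\sum_ir_i(2s_i-r_i-1)\tag{9}$$

for all even integers $0\le r_i\le s_i$, not all zero. A sufficient condition is $p\ge4\sum s_i^2$. Indeed, with $x=\max r_i/s_i$, the left side of (9) is at least $px$ and the right side is less than $4x\sum s_i^2$. Admissible orders satisfy $s_i\le p_i$; under (9) this follows by taking $r_i=2$ and all other ranks zero.

We shall show that the stationary cores form an irreducible complex variety. Nondegeneracy can then be checked at a single core. In Sections 5.1 and 5.2, arrays and dimensions are complex, and $\langle\cdot,\cdot\rangle$ is bilinear.

### 5.1. A criterion for irreducibility

Let $X=(X_1,\dots,X_N)\in\mathbb C^g$ be a tuple of skew-symmetric matrices. It acts on cores through the skew-symmetric $p\times p$ matrix

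$$\mathbf X=\sum_iI\otimes\dots\otimes X_i\otimes\dots\otimes I.$$

Define

$$q_X(C)=\langle C^3,\mathbf XC\rangle,\qquad\text{so that}\qquad\nabla q_X(C)=3C^2\circ(\mathbf XC)-\mathbf XC^3.\tag{10}$$

The stationary cores are the real points of

$$\Sigma=\{C\in\mathbb C^p\mid q_X(C)=0\text{ for all }X\}.$$

Let $b(X)$ be the codimension of the cone $\{\nabla q_X=0\}$, and put $\Xi_\beta=\{X\mid b(X)\le\beta\}$. By semicontinuity of fibre dimension, $\Xi_\beta$ is a Zariski closed cone. We shall repeatedly use that intersecting a closed cone with a linear subspace of codimension $m$ lowers its dimension by at most $m$.

**Lemma 3.** *Suppose that, for every integer $\beta\ge0$,*

$$\Xi_\beta=\{0\}\quad\text{or}\quad\dim\Xi_\beta<\beta/2.\tag{11}$$

*Then $\Sigma$ is irreducible of dimension $p-g$.*

**Proof.** All sets involved are defined over the integers. For a sufficiently large prime $\ell$, the dimensions of the $\Xi_\beta$ and the number and dimensions of the components of $\Sigma$ are the same over $\overline{\mathbb F}_\ell$ as over $\mathbb C$ (Grothendieck, 1966, §9). Let $\mathbb F$ be a field of characteristic $\ell$ with $w$ elements, and $\chi$ a nontrivial additive character of $\mathbb F$.

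We use the following estimate of Katz (1999). If a nonzero form $f$ in $p$ variables has degree prime to $\ell$, and its critical points form a cone of codimension $b$, then

$$\Big|\sum_{C\in\mathbb F^p}\chi(f(C))\Big|\le c\,w^{p-b/2},$$

where $c$ depends only on $p$ and the degree.

By (11), there are $O(w^{(\beta-1)/2})$ nonzero $X\in\mathbb F^g$ with $b(X)=\beta$, and none with $b(X)=0$. Orthogonality of characters gives

$$w^g\,|\Sigma(\mathbb F)|=\sum_{X\in\mathbb F^g}\sum_{C\in\mathbb F^p}\chi(q_X(C))=w^p+O(w^{p-1/2}).$$

On the other hand, let $\nu$ be the number of components of $\Sigma$ of maximal dimension. By Lang and Weil (1954), $|\Sigma(\mathbb F)|\sim\nu w^{\dim\Sigma}$ as $w\to\infty$ through fields over which all components are defined. Hence $\dim\Sigma=p-g$ and $\nu=1$. Since $\Sigma$ is defined by $g$ equations, it has no component of smaller dimension. □

This use of character sums is known from the theory of forms of high rank, see Birch (1962) and Kazhdan and Ziegler (2021). The work lies in verifying (11).

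### 5.2. Application to core arrays

For a single skew-symmetric matrix $Y$, the symbols $q_Y(m)=\langle m^3,Ym\rangle$ and $b(Y)$ refer to the case $N=1$.

**Lemma 4.** *With $r_i=\operatorname{rank}X_i$, one has*

$$b(X)\ge\tfrac12\Big(\prod_is_i-\prod_i(s_i-r_i)\Big).\tag{12}$$

*If $X_i$ is the only nonzero component, then $b(X)=p_i\,b(X_i)\ge2p_i$.*

**Proof.** Suppose that $U,V$ are disjoint sets of positions for which the submatrix $\mathbf X_{VU}$ is square and nonsingular. By (10), a critical point supported in $U$ satisfies $\mathbf X_{VU}C_U^3=0$, so it is zero. Hence $b(X)\ge|U|$. We construct such sets, of the size given in (12), by induction on $N$.

The matrix $X_1$ has a nonzero principal Pfaffian of order $r_1$. Grouping the terms of its permutation expansion writes it as a linear combination of minors $\det(X_1)_{V_1U_1}$, with $U_1,V_1$ disjoint and of size $r_1/2$. One of these minors is nonzero. This settles $N=1$.

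For $N>1$, write $\mathbf X=X_1\otimes I+I\otimes\mathbf X'$, and take $U',V'$ for $\mathbf X'$ by induction. Let $O$ be the complement of $U_1\cup V_1$, and $\Omega$ the full index set of $\mathbf X'$. Put

$$U=(U_1\times\Omega)\cup(O\times U'),\qquad V=(V_1\times\Omega)\cup(O\times V').$$

Since $I_{V'U'}=0$,

$$\mathbf X_{VU}=\begin{pmatrix}(X_1)_{V_1U_1}\otimes I&(X_1)_{V_1O}\otimes I_{\Omega U'}\\(X_1)_{OU_1}\otimes I_{V'\Omega}&I\otimes\mathbf X'_{V'U'}\end{pmatrix}.$$

For the same reason, the Schur complement of the upper left block equals the lower right block. So $\mathbf X_{VU}$ is nonsingular, and $|U|=r_1p_1/2+(s_1-r_1)|U'|$ is as required.

If only $X_i$ is nonzero, then $q_X$ is a sum of $p_i$ copies of $q_{X_i}$ in separate variables. On some coordinate plane, $q_{X_i}$ is a nonzero multiple of $xy(x^2-y^2)$, which has no critical point except $0$. Thus $b(X_i)\ge2$. □

The smallest three-way orders require three further facts.

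**Lemma 5.**

*(a) For the order $(2,2,2)$, one has $b(X)\ge5$ if all $X_i$ are nonzero.*

*(b) A generic skew-symmetric $3\times3$ matrix $Y$ has $b(Y)=3$.*

*(c) The skew-symmetric $4\times4$ matrices with $b(Y)\le2$ form a set of dimension at most $3$.*

**Proof.** (a) Let $a_i=(X_i)_{12}\neq0$. Let $C$ be a critical point with $C_{212}=C_{221}=C_{222}=0$, and put $W=C^3$. By (10), $\mathbf XW$ vanishes wherever $C$ does. Position $222$ gives $W_{122}=0$. Positions $122$, $212$ and $221$ then give

$$a_2W_{112}+a_3W_{121}=a_1W_{112}+a_3W_{211}=a_1W_{121}+a_2W_{211}=0.$$

The determinant of this system is $\pm2a_1a_2a_3$, so these three entries vanish. Position $211$ gives $W_{111}=0$. Thus a subspace of dimension five contains no nonzero critical point.

(b) The forms $q_Y$ are spanned by the three forms $m_jm_k(m_j^2-m_k^2)$. These have finitely many common projective zeros, and at each of them one of the three has a nonzero gradient. A generic member is therefore smooth at these points. It is smooth elsewhere by Bertini's theorem.

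(c) Let $Y^{(l)}$ arise from $Y$ by deleting row and column $l$. If $b(Y)\le2$, then each hyperplane $m_l=0$ contains a nonzero critical point. Hence $b(Y^{(l)})\le2$ for all $l$. Moreover, $q_{Y^{(4)}}$ has a nonzero critical point $m$ with

$$Y_{41}m_1^3+Y_{42}m_2^3+Y_{43}m_3^3=0.\tag{13}$$

If $Y^{(4)}\ne0$, its critical points form finitely many lines by Lemma 4, so (13) confines the last row of $Y$ to finitely many planes. The matrices for which $Y^{(4)}$ has no nonzero entry above the diagonal, or exactly one, therefore contribute dimension at most $0+3$ or $1+2$.

Now let $Y^{(4)}$ have at least two such entries. By (b), it varies in a set of dimension at most two. None of its columns vanishes, so by (10) $m$ has at least two nonzero entries. Hence we can write $\{1,2,3\}=\{j,k,l\}$ with $m_l\ne0$ and $Y_{jk}\ne0$. On the plane (13), $Y_{4j}$ and $Y_{4k}$ are free. By (b) and homogeneity, $b(Y^{(l)})=3$ at a generic point of this plane. So the last row varies in a set of dimension at most one. □

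**Lemma 6.** *Condition (11) holds for every admissible order.*

**Proof.** *Orders satisfying (9).* The tuples with ranks $r_1,\dots,r_N$ form a set of dimension $\sum r_i(2s_i-r_i-1)/2$. If this set contains a nonzero element of $\Xi_\beta$, then its dimension is less than $\beta/2$ by (9) and (12).

*Square orders with $N\ge4$.* By (12), every $X\ne0$ has $b(X)\ge s^{N-1}\ge Ns(s-1)=2g$. Condition (11) is automatic for $\beta>2g$. It also holds for $\beta=2g$, because $\Xi_{2g}$ omits the tuples with exactly one nonzero component.

*Square orders with $N=3$ and $s\ge5$.* We verify (9). Let $\tau<s$ be the mean of the numbers $t_i=s-r_i$, and put $f(x)=x^3-6x^2+6x$. By the arithmetic-geometric mean inequality and convexity, the difference of the two sides of (9) satisfies

$$s^3-t_1t_2t_3-6s(s-1)+2\sum_it_i(t_i-1)\ge f(s)-f(\tau).$$

This is positive, since $f<2$ on $[0,4]$, $f$ increases on $[4,\infty)$, and $f(5)=5$.

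*Square orders with $N=3$ and $s\le4$.* Put $h=s(s-1)/2$, so that $g=3h$. First let $\beta<2s^2$. By Lemma 4, $\Xi_\beta$ contains no tuple with exactly one nonzero component. Hence $\dim\Xi_\beta\le2h$, and each intersection $\Xi_\beta\cap\{X_i=0\}$ has dimension at most $h$.

Suppose that some $X\in\Xi_\beta$ has three nonzero components. Then (12) gives $\beta\ge4h+(s-2)^2$. Together with Lemma 5(a), this yields $\beta>4h$ and hence (11). If there is no such $X$, then $\dim\Xi_\beta\le h$, while (12) gives $\beta\ge4h$ unless $\Xi_\beta=\{0\}$.

It remains to consider $2s^2\le\beta\le2g$. For $s=2$ there is no such $\beta$. For $s=3$ we have $\beta=18$, and $\dim\Xi_{18}<9$ because Lemma 5(b) gives a tuple with $b(X)=27$. For $s=4$ we have $32\le\beta\le36$. A tuple $(Y,0,0)\in\Xi_\beta$ then has $b(Y)\le2$, so Lemma 5(c) gives $\dim\Xi_\beta\le12+3<\beta/2$. □

We now return to real cores.

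**Theorem 2.** *For every admissible order there is a nonzero real polynomial $\pi$ with the following property. If $\pi(A)\ne0$, then every stationary point of (2) is nondegenerate and has a nonsingular Hessian. In particular, there are only finitely many stationary points.*

**Proof.** Let $\Sigma'$ be the Zariski closed set of those $C\in\Sigma$ for which one of the following holds:

- $\nabla q_X(C)=0$ for some $X\ne0$;
- for some unfolding $M$ and $G=M(M^3)^{\mathrm T}$, the matrix $GG^{\mathrm T}$ has a zero or a multiple eigenvalue.

We exhibit a point of $\Sigma\setminus\Sigma'$. Let $s_1$ be the largest size. Since $s_1\le p_1$, we can choose positions $(k,\alpha(k))$, $k=1,\dots,s_1$, with distinct multi-indices $\alpha(k)$, such that every slice of every mode contains one of them. Put $2^k$ at the $k$th position and zeros elsewhere.

Every column of every unfolding $M$ has at most one nonzero entry. So $M(M^3)^{\mathrm T}$ and $M^3(M^3)^{\mathrm T}$ are diagonal with distinct positive entries, and in particular $C\in\Sigma$. Also $\mathbf XC$ vanishes on the support of $C$, so $\nabla q_X(C)=0$ implies $\mathbf XC^3=0$. In that case $\exp(t\mathbf X)$ fixes $C^3$, and each $X_i$ commutes with the corresponding matrix $M^3(M^3)^{\mathrm T}$. Thus $X_i$ is diagonal and skew-symmetric, hence zero. This shows $C\notin\Sigma'$.

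By Lemmas 3 and 6, $\dim\Sigma'<p-g$. The real cores that can be rotated into $\Sigma'$ therefore form a semialgebraic set of dimension less than $p$.

The real points of $\Sigma\setminus\Sigma'$ form a smooth manifold $\Sigma_0$. By Sard's theorem, the critical values of

$$S\times\Sigma_0\to\mathbb R^p,\qquad(\mathbf P,C)\mapsto T(\mathbf P)^{-1}C,$$

form another semialgebraic set of dimension less than $p$. Choose $\pi\neq0$ vanishing on both sets.

Let $\pi(A)\ne0$, and let $C=T(\mathbf P)A$ be stationary. Then $C\in\Sigma_0$, so $\mathbf P$ is nondegenerate by (3). Since $A$ is a regular value, $\mathbb R^p$ is spanned by the tangent space of $\Sigma_0$ at $C$ and the arrays $\mathbf ZC$, $Z\in\mathbb R^g$. The Hessian of $v$ is the form $(X,Z)\mapsto\langle\nabla q_X(C),\mathbf ZC\rangle$. If $X$ lies in its kernel, then $\nabla q_X(C)$ is orthogonal to all $\mathbf ZC$. It is also normal to $\Sigma_0$, on which $q_X$ vanishes. Hence $\nabla q_X(C)=0$, and $X=0$. □

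## 6. Convergence properties for almost all core arrays

We first describe the algorithm near an accumulation point of the kind provided by Theorem 2. Convergence is called *linear* if $\|\mathbf P^k-\mathbf P^*\|\le c\rho^k$ for some $\rho<1$. In this section, constants may depend on the run.

**Lemma 7.** *Let $\mathbf P^*$ be a nondegenerate accumulation point of a run, with nonsingular Hessian. Then the run converges linearly to $\mathbf P^*$. If the Hessian is not negative definite, there is a null set in $S$ that is entered by every run converging to $\mathbf P^*$.*

**Proof.** By Corollary 1, the matrices $M(M^3)^{\mathrm T}$ at $\mathbf P^*$ are limits of the matrices $H$ in (4). Being nonsingular, they are positive definite. So near $\mathbf P^*$ a sweep is a smooth map $F$ with $F(\mathbf P^*)=\mathbf P^*$, and (5) gives $v(F(\mathbf P))-v(\mathbf P)\ge c\|F(\mathbf P)-\mathbf P\|^2$.

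Before step $i$, $\gamma_i$ is the skew part of $(R-I)H$. Hence $\|\operatorname{grad}v(\mathbf P)\|\le c\|F(\mathbf P)-\mathbf P\|$. Since the Hessian is nonsingular, it follows that on a neighbourhood $\mathcal U$ of $\mathbf P^*$,

$$v(F(\mathbf P))-v(\mathbf P)\ge c_1\|\mathbf P-\mathbf P^*\|^2,\qquad|v(\mathbf P)-v(\mathbf P^*)|\le c_2\|\mathbf P-\mathbf P^*\|^2,\tag{14}$$

with $0<c_1<c_2$. The gains tend to zero. So an iterate in $\mathcal U$ with large index is so close to $\mathbf P^*$ that its successor lies in $\mathcal U$, and the run eventually stays there. With $e_k=v(\mathbf P^*)-v(\mathbf P^k)\ge0$, (14) yields

$$e_{k+1}\le(1-c_1/c_2)e_k,\qquad c_1\|\mathbf P^k-\mathbf P^*\|^2\le e_k.$$

This proves linear convergence.

Now use local coordinates centred at $\mathbf P^*$. Let $Q$ be the Hessian quadratic form and $J=DF(0)$. The second-order terms in (14) give $Q(Jz)-Q(z)\ge c\|z\|^2$. By continuity of $DF$,

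$$Q(F(z)-F(z'))\ge Q(z-z')$$

for all $z,z'$ in a small ball. Let $\mathcal W$ consist of the points whose iterates stay in this ball and tend to $0$. Iterating the inequality gives $Q(z-z')\le0$ for $z,z'\in\mathcal W$, and hence on the closure of $\mathcal W$. If $Q$ is not negative definite, then $Q(u)>0$ for some $u$. The closure of $\mathcal W$ meets each line parallel to $u$ at most once, so it is a null set. □

To pull these null sets back to the starting point, we need the steps to be local diffeomorphisms almost everywhere. Polar factors jump at singular matrices, so this has to be checked on every component of their domain.

**Lemma 8.** *Let $s_i\le p_i$. There is a closed null set $\mathcal Z_i\subset\mathbb R^p$ such that the step in mode $i$ is a local diffeomorphism of $S$ at $\mathbf P$ whenever $T(\mathbf P)A\notin\mathcal Z_i$.*

**Proof.** Write $s=s_i$ and $G=M(M^3)^{\mathrm T}$. For an $s\times s$ matrix $K$, define a bilinear form on skew-symmetric matrices by

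$$B_{M,K}(X,Y)=\langle M\circ(XKM),\,M\circ(YM)\rangle.$$

Let $\mathcal Z_i$ be the closed set of cores for which $G$ is singular, or $G$ is nonsingular with polar factor $R$ and $B_{M,R^{\mathrm T}}$ is singular.

Outside $\mathcal Z_i$, consider a first-order variation of $P_i$ that leaves the updated matrix unchanged. It changes $M$ by $YM$ with $Y$ skew-symmetric, and it does not change $M'$. Differentiating the symmetric matrix $H$ in (4) shows that $M'(M^2\circ(YM))^{\mathrm T}$ is symmetric. This means $B_{M,R^{\mathrm T}}(X,Y)=0$ for all $X$, so $Y=0$. Since the step fixes the other modes, its derivative is invertible.

It remains to show that $\mathcal Z_i$ is null. The function $\det B_{M,R^{\mathrm T}}$ is analytic on $\{\det G\ne0\}$. We show that this set has full measure and that the function vanishes identically on none of its components.

Call $M$ *regular* if two conditions hold. First, all leading principal minors of $G$ are nonzero, so that $G=LU$ with $L$ unit lower triangular and $U$ upper triangular. Second, $B_{M,DL^{-1}}$ is nonsingular for every diagonal sign matrix $D$. These conditions say that finitely many rational functions of $M$ are nonzero.

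A regular matrix exists. Let $E$ have ones below the diagonal and zeros elsewhere, and take $M=(I+\varepsilon E,\,0)$. Then $G=(I+\varepsilon E)(I+\varepsilon^3E^{\mathrm T})$ and $L^{-1}M=(I,\,0)$. Thus

$$B_{M,DL^{-1}}(X,Y)=\varepsilon^2\sum_{k>l}D_{ll}X_{kl}(Y+\varepsilon YE)_{kl},$$

which is nonsingular for small $\varepsilon>0$. Hence almost all matrices are regular, and each component of $\{\det G\neq0\}$ contains a regular matrix $M$.

Fix such an $M$, and put $\Delta=\operatorname{diag}(t,t^2,\dots,t^s)$ for $0<t\le1$. Replacing $M$ by $\Delta M$ replaces $G$ by $\Delta G\Delta^3$, so $\Delta M$ stays in the same component. Let $R_t$ be the polar factor of $\Delta G\Delta^3$, and put $K=\Delta^{-1}R_t^{\mathrm T}\Delta$. Direct substitution gives

$$B_{\Delta M,R_t^{\mathrm T}}(\Delta^{-1}X\Delta^{-1},\Delta^{-1}Y\Delta^{-1})=B_{M,K}(X,Y).\tag{15}$$

Orthogonality of $R_t$ and symmetry of $\Delta KG\Delta^3$ yield

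$$|K_{kl}|\le t^{l-k}\quad(l\ge k),\qquad(KG)_{kl}=t^{2(k-l)}(KG)_{lk}\quad(l<k).\tag{16}$$

Because the leading minors of $G$ are nonzero, the linear map sending $K$ to the entries $K_{kl}$ $(l\ge k)$ and $(KG)_{kl}$ $(l<k)$ is injective. Hence $\|K\|\le c(1+t^2\|K\|)$, and $K$ has a limit $K_0$ along some sequence $t\to0$.

By (16), $K_0$ is lower triangular and $K_0G$ is upper triangular. The diagonal entries of $K_0$ have modulus at most one, and $|\det K_0|=1$. Thus $K_0=DL^{-1}$ for a sign matrix $D$. Since $M$ is regular, the form in (15) is nonsingular for some $t>0$. □

Now we can prove the main result.

**Theorem 3.** *Let the order be admissible, for instance square with $N\ge3$, and apply Algorithm 1 to the criterion (2).*

*(a) If $\pi(A)\ne0$, with $\pi$ as in Theorem 2, then every run converges linearly to a nondegenerate stationary point. This holds for all starting points and all choices of polar factors.*

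*(b) For almost every core, the run from almost every starting point is unique and converges linearly to a strict local maximizer.*

*(c) For almost every core, the same holds for the run started at the identity matrices.*

**Proof.** Part (a) follows from compactness of $S$, Theorem 1(a), Theorem 2 and Lemma 7.

For (b), put $\mathcal Z=\bigcup_i\mathcal Z_i$. Each $T(\mathbf P)$ preserves Lebesgue measure. By Fubini's theorem, for almost every $A$ one has $\pi(A)\ne0$ and the set $\{\mathbf P\mid T(\mathbf P)A\in\mathcal Z\}$ is null in $S$. Fix such an $A$. By Lemma 8, preimages of null sets under steps are null. So from almost every start, the cores never meet $\mathcal Z$, the run is unique, and it avoids the finitely many null sets given by Lemma 7. Its limit exists by (a) and has a negative definite Hessian.

For (c), let $\mathcal E$ be the set of cores whose run from the identity meets $\mathcal Z$ or fails to converge to a point with negative definite Hessian. This is a Borel set, since the iterates depend continuously on the core until $\mathcal Z$ is met. Runs for $T(\mathbf P)A$ from the identity correspond, by left multiplication with $\mathbf P$, to runs for $A$ from $\mathbf P$. Hence the proof of (b) shows that $T(\mathbf P)A\notin\mathcal E$ for almost all pairs $(A,\mathbf P)$. By Fubini's theorem, $T(\mathbf P)^{-1}\mathcal E$ is null for some $\mathbf P$, and so $\mathcal E$ is null. The rate follows from (a). □

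Pulling back null sets is the usual way of excluding saddle points, see Lee et al. (2019) and, for a shifted power method, Kileel and Pereira (2019). There, a small step size or a large shift makes the iteration locally invertible. Lemma 8 supplies this property without either.

Some questions remain open. The two diagonality criteria of Andersson and Henrion are not covered, and the maximizer in Theorem 3 is only shown to be local. For orders that are not admissible, only Theorem 1 is available. We do not know whether its size restriction can be dropped.
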